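\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\allowdisplaybreaks

\title{Changes of a Linear System That Its Invariant Distribution Cannot Detect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which changes of a stable linear system leave its invariant distribution unchanged. For every non-Gaussian noise with $\E\exp(|w|^\beta)<\infty$ for some $\beta>1$, and almost every state matrix $A$, we prove that the new state matrix must be a scalar multiple of a power of $A$. The noise coordinates may be dependent, and the post-change noise is arbitrary. The statement fails for $\beta=1$. For bounded noise, we prove a finiteness theorem valid for every $A$. We also show that, near almost every $A$, the Gaussian maximum mean discrepancy between invariant distributions controls the one between laws of successive pairs, with exponent arbitrarily close to one.
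\end{abstract}

\section{Introduction}
A model-free change detector compares recent observations with reference data, often through the maximum mean discrepancy (MMD) \cite{flynn}. For a Markov chain, a comparison of single states sees only the invariant distribution $\pi_P$, which different transition kernels $P$ can share. Chen, Tang and Gupta \cite{ctg} therefore compare the laws $F_P=\pi_P\otimes P$ of pairs of successive states. Later detectors also use pairs \cite{zhang,score}, and delay coordinates serve the same purpose in system identification \cite{delay}.

The main example in \cite{ctg} is a stable linear system whose noise is taken bounded so that Doeblin's condition holds. We ask which changes the invariant distribution actually misses in that example. With nondegenerate Gaussian noise, every small change of the state matrix can be hidden by adjusting the noise. We show that boundedness reverses this conclusion. For truncated Gaussian noise and almost every state matrix, only a change of sampling rate can be hidden, possibly combined with a reflection.

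The closest results concern identification from steady-state data. Young, Yeung and Raftery \cite{young} treat Gaussian noise of known covariance under sparsity and sign constraints. Recke et al.\ \cite{recke} allow non-Gaussian noise. They prove generic identifiability on known acyclic graphs with self-loops, and finite identifiability on more general graphs. Recke and Hansen \cite{rh} obtain generic identifiability up to scale in continuous time. The last two papers require diagonal noise cumulants, as for independent coordinates, in both the true and the competing system. As observed in \cite{rh}, without such a constraint each cumulant order brings as many unknowns as equations. We make no such assumption, and work with the complex zeros of the moment generating function.

The matrices compatible with a given invariant law form its decomposability semigroup, introduced by Urbanik \cite{urbanik}; see also \cite{jm,ilinskii}. Restricting convolution factors through zeros is classical \cite{lo}, and in dimension one it gives our first two theorems at once. Irreducible factors of multivariate entire functions have been used in phase retrieval \cite{sanz}. The difficulty here is that the zeros are arbitrary hypersurfaces, each of which may have a large symmetry group. We have not found the multivariate results below in the literature.

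\textbf{Our Contribution:}
\begin{itemize}
\item For \textbf{every non-Gaussian noise law} with light tails and almost every $A$, a change that preserves the invariant law has state matrix $cA^n$. The tail exponent is sharp.
\item For bounded noise and \textbf{every stable $A$}, the invertible state matrices of such changes form a discrete set modulo the symmetries of the invariant law.
\item For bounded noise, \textbf{single states are locally almost as informative as pairs}: $\gamma_k(F_P,F_Q)\le C\gamma_k(\pi_P,\pi_Q)^{1-\epsilon}$, where $\gamma_k$ is the Gaussian MMD.
\item When only $c\in\{0,\pm1\}$ is compatible with the zeros, $A$ can be estimated up to sign from \textbf{unordered states} at rate $n^{-1/2+\epsilon}$, with the noise law unknown.
\end{itemize}

Section \ref{sec:pre} collects background, and Section \ref{sec:prob} sets up the problem and the supporting lemmas. The theorems are stated in Section \ref{sec:main} and applied to truncated Gaussian noise in Section \ref{sec:trunc}. The longer proofs are in the Appendix.

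\section{Preliminaries}\label{sec:pre}
The MMD between probability measures $\mu,\nu$ is given by
\[
\gamma_k^2(\mu,\nu)=\iint k(x,y)\,(\mu-\nu)(dx)\,(\mu-\nu)(dy).
\]
Throughout, $k$ is a Gaussian kernel $e^{-|x-y|^2/2\sigma^2}$, or a finite average of such kernels, on $\R^d$ or $\R^{2d}$.

If $\mu$ has all exponential moments, its transform $\hat\mu(\zeta)=\int e^{\zeta\cdot x}\mu(dx)$ is entire on $\C^d$. The dot product is bilinear. An entire function $F$ has order at most $q$ if $\log^+|F(\zeta)|=O(|\zeta|^{q+\epsilon})$ at infinity for every $\epsilon>0$. If $F\not\equiv0$, its zero set $Z(F)$ is a locally finite union of irreducible hypersurfaces, called its \emph{components}. Every irreducible hypersurface inside $Z(F)$ is a component. The \emph{divisor} of $F$ lists the components with their multiplicities.

We use three classical facts, in which $q\ge1$ is an integer.
\begin{itemize}
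\item[(F1)] (Marcinkiewicz \cite{marc}, applied to projections.) A probability measure whose transform has finite order and no zeros is Gaussian, possibly degenerate.
\item[(F2)] (Hadamard's factorization, applied on lines through $0$.) Two entire functions of order at most $q$ coincide if they have the same divisor and both are $1+O(|\zeta|^{q+1})$ at $0$.
\item[(F3)] (Lelong \cite{lelong}, \cite[Ch.~3]{lg}.) A divisor whose counting function has finite order is the divisor of an entire function of that order. Hence, by Jensen's formula, if $F$ has order at most $q$ and $F(0)\ne0$, each component of $Z(F)$, taken with multiplicity one, is the divisor of an entire function of order at most $q$.
\end{itemize}

\section{Problem Formulation}\label{sec:prob}
We write $P=(A,\Gamma)$ for the Markov kernel of
\[
X_{t+1}=AX_t+w_t,\qquad w_t\ \text{i.i.d.\ with law }\Gamma\text{ on }\R^d.
\]
The pre-change matrix $A$ is stable, that is, it has spectral radius below one. Then $\pi_P$ is the law of $\sum_{j\ge0}A^jw_j$. An input matrix can be absorbed into $\Gamma$, which need not be centered or have a density.

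\begin{assumption}\label{as}
$\Gamma$ is not Gaussian, and $\int e^{|w|^\beta}\Gamma(dw)<\infty$ for some $\beta>1$. Degenerate Gaussian laws, including point masses, count as Gaussian.
\end{assumption}

Every bounded, nonconstant noise satisfies Assumption \ref{as}.

\begin{definition}
A kernel $Q=(A',\Gamma')$ is \emph{invisible} if $\pi_PQ=\pi_P$. Here $A'$ is any real matrix and $\Gamma'$ is any probability measure.
\end{definition}

The kernels $P^n$, $n\ge0$, are always invisible, and so is independent sampling, $P^\infty=(0,\pi_P)$. Put
\[
L=A^\top,\quad N=A'^\top,\quad g=\hat\Gamma,\quad f=\hat\pi_P .
\]
By Young's inequality $g$ has finite order, and by (F1) it has zeros. Since $\prod_j\E e^{r\|A^j\||w|}<\infty$ for all $r$, the function $f$ is entire and
\begin{equation}\label{eq:prod}
f(\zeta)=\prod_{j\ge0}g(L^j\zeta).
\end{equation}
The product converges absolutely and locally uniformly, so the divisor of $f$ is the sum of the divisors of the factors.

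If $Q$ is invisible, Tonelli's theorem shows that $\Gamma'$ has all exponential moments. Therefore
\begin{equation}\label{eq:div}
f=\hat\Gamma'\cdot(f\circ N),\qquad Z(f\circ N)\subset Z(f).
\end{equation}
In particular, $A'$ determines $\Gamma'$.

\subsection{Polynomials Attached to Zeros}
The first lemma turns relations between components into polynomial identities.

\begin{lemma}\label{lem:forms}
Let $F$ be entire of order at most $q$, with $F(0)=1$. Let $V$ be a component of $Z(F)$, or an invertible linear image of one. There is a unique entire $h_V=1+O(|\zeta|^{q+1})$ of order at most $q$ whose divisor is $V$ with multiplicity one. Let $p_V$ be the lowest nonzero homogeneous part of $h_V-1$. Then:
\begin{itemize}
\item[(a)] $h_{G^{-1}V}=h_V\circ G$ and $p_{G^{-1}V}=p_V\circ G$ for invertible $G$;
\item[(b)] if $p_V(v)\ne0$, the line $\C v$ meets $V$.
\end{itemize}
\end{lemma}
\begin{proof}
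Take the function given by (F3) and multiply it by $e^{-R}$, where $R$ is the Taylor polynomial of degree $q$ of its logarithm at $0$. Uniqueness and (a) follow from (F2). If $\C v$ misses $V$, then (F2) in one variable gives $h_V(zv)\equiv1$, so $p_V(v)=0$.
\end{proof}

\subsection{Generic State Matrices}
The next lemma is a form of parametric transversality. At a typical parameter, all the equations that hold can be preserved to first order.

\begin{lemma}\label{lem:sard}
Let $O\subset\R^a$ be open, and let $\mathcal F$ be a countable family of smooth functions $O\times\R^b\to\C$. Almost every $x\in O$ has the following property. For every $y\in\R^b$ and $\dot x\in\R^a$, there is $\dot y\in\R^b$ such that $dF_{(x,y)}(\dot x,\dot y)=0$ for all $F\in\mathcal F$ with $F(x,y)=0$.
\end{lemma}

\begin{lemma}\label{lem:orbit}
Let $\mathcal G$ be a countable family of entire functions on $\C^d$, none identically zero. For almost every $L\in\R^{d\times d}$ and every $u\in\C^d\setminus\{0\}$, at most $d$ integers $j\ge0$ satisfy $L^ju\in\bigcup_{h\in\mathcal G}Z(h)$.
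\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix \ref{app:sard}.
\end{proof}

Apply Lemma \ref{lem:forms} to $g$ with the least admissible $q$. Let $\mathcal V$ be the countable set of components of $Z(g)$. Let $\mathbb K$ be the countable field generated by the coefficients of all $p_V$, $V\in\mathcal V$. Fix $v\in\C^d$ with $p_V(v)\ne0$ for all $V\in\mathcal V$, and fix numbers $z_V$ with $z_Vv\in V$.

\begin{definition}
The matrix $A$ is \emph{generic} for $\Gamma$ if $L=A^\top$ satisfies the following conditions.
\begin{itemize}
\item[(G1)] $L$ has distinct nonzero eigenvalues $\lambda_a$, with eigenvectors $t_a$. No nonzero polynomial over $\mathbb K$ that is homogeneous in each $t_a$ vanishes at $(\lambda_1,\dots,\lambda_d,t_1,\dots,t_d)$.
\item[(G2)] The conclusion of Lemma \ref{lem:orbit} holds for the functions $p_V$ and $g(z_V\,\cdot)$, $V\in\mathcal V$.
\item[(G3)] The conclusion of Lemma \ref{lem:sard} holds, with $(x,y)=(L,N)$, for the coefficients of $p_V\circ(L^jNL^{-i})-p_W$, where $V,W\in\mathcal V$ and $i,j\ge0$.
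\end{itemize}
\end{definition}

Translating $\Gamma$ does not affect these conditions. For $V\in\mathcal V$, define the linear space
\[
\mathfrak h_V=\{X\in\C^{d\times d}: dp_V(\zeta)X\zeta=0\text{ for all }\zeta\}.
\]

\begin{lemma}\label{lem:gen}
Almost every $A$ is generic. For generic $A$:
\begin{itemize}
\item[(a)] the ratios $\lambda_a/\lambda_b$, $a\ne b$, are distinct and transcendental, and $dp_V(t_a)t_b\ne0$ for all $a,b$ and $V\in\mathcal V$;
\item[(b)] the hypersurfaces $L^{-j}V$, $(j,V)\in\mathbb Z\times\mathcal V$, are distinct;
\item[(c)] if $V\in\mathcal V$ and $L^j(jD+E)L^{-j}\in\mathfrak h_V$ for all $j\ge0$, then $D=E=0$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:gen}.
\end{proof}

\subsection{MMD and Entire Transforms}
For compactly supported laws, the MMD and the size of the transform control each other up to a small loss in the exponent.

\begin{lemma}\label{lem:mmd}
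Let $\mu,\nu$ be probability measures on the ball of radius $K$. Let $0<\epsilon<1$ and $s>0$. There is $C$, depending only on $K,\epsilon,s,k$ and the dimension, such that:
\begin{itemize}
\item[(a)] $|\hat\mu(\zeta)-\hat\nu(\zeta)|\le C\gamma_k(\mu,\nu)^{1-\epsilon}e^{C|\zeta|^2}$ for all $\zeta$;
\item[(b)] if $|\hat\mu(\zeta)-\hat\nu(\zeta)|\le\eta e^{s|\zeta|^2}$ for all $\zeta$, then $\gamma_k(\mu,\nu)\le C\eta^{1-\epsilon}$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:mmd}.
\end{proof}

\subsection{Motivating Examples}
The following examples show what a classification must allow and what it must exclude.

\begin{example}[Gaussian noise]\label{ex:gauss}
Let $\Gamma$ be a nondegenerate Gaussian law, and let $\Sigma$ be the covariance of $\pi_P$. Every $A'$ with $A'\Sigma A'^\top\preceq\Sigma$ is invisible for a suitable Gaussian $\Gamma'$. These matrices fill a neighborhood of $A$.
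\end{example}

\begin{example}[Exponential moments do not suffice]\label{ex:levy}
Let $\Gamma$ be the symmetric infinitely divisible law with no Gaussian part and L\'evy density $\psi(x)=|x|^{-d-1}1_{\{|x|\le1\}}$. It has all exponential moments. For invertible $M$, put $\kappa(M)=\|M\|^{d+1}/|\det M|$. This quantity is submultiplicative and at least $\|M\|$. If $\|M\|\le1$, the image of the L\'evy measure under $M$ has density at most $\kappa(M)\psi$.

Suppose $\kappa(A),\kappa(A')<1/2$. The image of $\pi_P$ under $A'$ has L\'evy density at most $\sum_j\kappa(A')\kappa(A)^j\psi\le\psi$, while that of $\pi_P$ is at least $\psi$. The first law is thus a convolution factor of the second. So any change of the state matrix within the nonempty open set $\{\kappa<1/2\}$ can be hidden.
\end{example}

\begin{example}[Scalars occur]\label{ex:cube}
Let $w$ be uniform on $[-1,1]^d$ and let $m\ge1$ be an integer. Then $w$ has the law of $w/m$ plus an independent discrete vector. Hence $A^n/m$ is the state matrix of an invisible kernel for every $n\ge0$.
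\end{example}

\begin{example}[Exceptional matrices occur]\label{ex:diag}
Let $A=\mathrm{diag}(a_1,\dots,a_d)$ and let the noise coordinates be independent. Sampling each coordinate at its own rate gives invisible kernels with $A'=\mathrm{diag}(a_1^{n_1},\dots,a_d^{n_d})$.
\end{example}

\section{Main Results}\label{sec:main}
The possible scalars are restricted by the noise alone. Define
\[
\mathcal C(\Gamma)=\{c\in\R: g(\zeta)/g(c\zeta)\text{ is entire}\}.
\]
If $g(\zeta_0)=0$ and $0\ne c\in\mathcal C(\Gamma)$, then $g(c^{-m}\zeta_0)=0$ for all $m\ge0$. Hence $\mathcal C(\Gamma)$ lies in $[-1,1]$ and can accumulate only at $0$.

\begin{theorem}[Invisible Changes]\label{thm:class}
Let $\Gamma$ satisfy Assumption \ref{as}. For every generic stable $A$, and so for almost every stable $A$, each invisible kernel $(A',\Gamma')$ has
\[
A'=cA^n\quad\text{with }n\in\{0,1,2,\dots\},\ c\in\mathcal C(\Gamma).
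\]
Suppose also that $\Gamma$ has bounded support and $\mathcal C(\Gamma)\subset\{0,\pm1\}$. Then the invisible kernels are exactly the $P^n$, $0\le n\le\infty$, and, if $\Gamma$ is symmetric about its mean, these kernels preceded by the reflection through the mean of $\pi_P$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:class}.
\end{proof}

By Examples \ref{ex:gauss}--\ref{ex:diag}, one cannot admit Gaussian noise, take $\beta=1$, drop the scalar, or drop the exceptional set. For bounded noise, a weaker rigidity survives on the exceptional set. Let $\mathcal S$ be the set of matrices that preserve the centered version of $\pi_P$. If $\pi_P$ has nonsingular covariance, as in the controllable example of \cite{ctg}, then $\mathcal S$ is a compact group.

\begin{theorem}[Finiteness for Every State Matrix]\label{thm:finite}
Let $A$ be stable, let $\Gamma$ have bounded support, and let $\pi_P$ have nonsingular covariance. For every $R$, the invertible state matrices of invisible kernels with $\|A'^{-1}\|\le R$ lie in finitely many cosets $A_i\mathcal S$. In particular, if $A$ is invertible and $\mathcal S$ is finite, then $P$ is the only invisible kernel with state matrix near $A$.
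\end{theorem}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

The delay bounds of \cite{ctg,zhang} are governed by the MMD between the pre- and post-change pair laws. The next theorem compares this quantity with the one available from single states.

\begin{theorem}[MMD Comparison]\label{thm:mmd}
Let $\Gamma$ have bounded support and not be a point mass, and let $A$ be stable and generic. For every $K>0$ and $0<\epsilon<1$, there are $\delta,C>0$ such that
\[
\|A'-A\|+\gamma_k(F_P,F_Q)\le C\,\gamma_k(\pi_P,\pi_Q)^{1-\epsilon}
\]
for all $Q=(A',\Gamma')$ with $\|A'-A\|\le\delta$ and $\Gamma'$ supported in the ball of radius $K$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:compare}.
\end{proof}

The bound is uniform in $\Gamma'$, so it covers an attacker who designs the new noise to conceal the change. It also yields an estimator that ignores the order of the data.

Fix $K$ and $\rho<1$. Let $\mathcal K$ consist of the kernels $(A',\Gamma')$ with $\|A'^j\|\le K\rho^j$ for all $j\ge0$ and $\Gamma'$ supported in the closed ball of radius $K$. Let $\pi_n$ be the empirical law of $n$ independent draws from $\pi_P$, or of $n$ successive stationary states. Let $A_n$ be any maximizer of $|\det A'|$ over the $Q\in\mathcal K$ with $\gamma_k(\pi_n,\pi_Q)\le n^{-1/2}\log n$.

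\begin{corollary}[Unordered Samples]\label{cor}
Suppose that $P\in\mathcal K$, that $\mathcal C(\Gamma)\subset\{0,\pm1\}$, and that $A$ and $-A$ are generic. For every $\epsilon>0$, with probability tending to one, $A_n$ exists and
\[
\min\{\|A_n-A\|,\|A_n+A\|\}\le n^{-1/2+\epsilon}.
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

\section{The Truncated Gaussian Model}\label{sec:trunc}
The simulations in \cite{ctg} use truncated Gaussian noise. We compute $\mathcal C(\Gamma)$ exactly when the coordinates are independent, with density proportional to $\varphi(x)=e^{-x^2/2s^2}$ on $[-\tau,\tau]$.

Let $\chi(z)=\int_{-\tau}^{\tau}\varphi(x)\cos(zx)\,dx$. For large real $z$, integration by parts gives
\[
\chi(z)=\frac{2\varphi(\tau)\sin\tau z}{z}+\frac{2\varphi'(\tau)\cos\tau z}{z^2}+O(z^{-3}).
\]
Every large positive zero therefore satisfies
\[
\tau z/\pi=n+b/n+O(n^{-2}),\qquad b=\tau^2/(\pi s)^2,
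\]
for an integer $n$, and every large $n$ occurs.

Let $0\ne c\in\mathcal C(\Gamma)$ and $r=1/|c|$. Multiplication by $r$ sends zeros of $\chi$ to zeros of $\chi$. Hence there are integers $m_n$ with
\[
r(n+b/n)=m_n+b/m_n+O(n^{-2}).
\]
Thus $rn-m_n\to0$. Taking successive differences shows that $r$ is an integer, and so $m_n=rn$ for large $n$. The terms of order $1/n$ now give $rb=b/r$, that is, $r=1$. We conclude that $\mathcal C(\Gamma)=\{0,\pm1\}$.

For every truncation level and almost every stable $A$, the invisible state matrices are therefore exactly $0$ and $\pm A^n$, $n\ge0$. Without truncation they fill a neighborhood of $A$. Accordingly, the constants in Theorem \ref{thm:mmd} must deteriorate as $\tau\to\infty$, and pairs remain useful when the noise is nearly Gaussian.

\section{Conclusion}
For a generic linear system with light-tailed non-Gaussian noise, the invariant distribution exposes every linear change except those to a scalar multiple of a power of the state matrix. For bounded noise, its MMD locally controls the MMD of pairs.

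We have not determined which elements of $\mathcal C(\Gamma)\setminus\{0,\pm1\}$ occur for a general noise law, since this depends on positivity as well as on zeros. Explicit constants in Theorem \ref{thm:mmd} and an efficient implementation of the estimator also remain open.

\section{Appendix}
\subsection{Proof of Lemmas \ref{lem:sard} and \ref{lem:orbit}}\label{app:sard}
\emph{Lemma \ref{lem:sard}.} By taking real and imaginary parts, we may assume that the functions are real. For a finite, possibly empty, set $\mathcal E\subset\mathcal F$, let $M_{\mathcal E}$ be the set of common zeros of $\mathcal E$ at which the differentials of its members are linearly independent. This is a smooth manifold. By Sard's theorem, the critical values of the projection $M_{\mathcal E}\to O$ form a null set. Take $x$ outside these countably many null sets.

Given $y$, consider all members of $\mathcal F$ that vanish at $(x,y)$. Choose a subset $\mathcal E$ whose differentials at $(x,y)$ form a basis for the span of all their differentials. Then $(x,y)$ is a regular point of $M_{\mathcal E}\to O$, so the tangent space contains some vector $(\dot x,\dot y)$. Every differential in the span annihilates it.

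\emph{Lemma \ref{lem:orbit}.} We begin with an observation. Near a real matrix with simple spectrum, the eigenvalues and eigenlines are holomorphic coordinates on $\C^{d\times d}$. A holomorphic function that is not identically zero vanishes on a null set of real matrices. Hence:
\begin{quote}
$(*)$ A nonzero polynomial in $(\lambda_a,t_a)_{a\le d}$, homogeneous in each $t_a$, is nonzero at the eigenvalues and eigenvectors of almost every real $L$.
\end{quote}
Apply $(*)$ to a nonzero homogeneous part of each $h\in\mathcal G$. We may then assume that no $h$ vanishes identically on an eigenline of $L$.

Up to a null set, countably many open sets cover the real matrices, on each of which the $\lambda_a$ are distinct, nonzero and smooth, and the $t_a$ are smooth and normalized by fixed linear forms. Work in one of them. For a nonempty $S\subset\{1,\dots,d\}$ and $y\in\C^S$, put
\[
H_{h,L}(y)=h\Big(\sum_{a\in S}y_at_a\Big),\qquad\Lambda=\mathrm{diag}(\lambda_a)_{a\in S}.
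\]
For each $S$, apply Lemma \ref{lem:sard} to the functions
\[
(L,y)\mapsto(\partial^\alpha H_{h,L})(\Lambda^jy),
\]
for all $h\in\mathcal G$, $j\ge0$ and multi-indices $\alpha$. Let $L$ lie outside the resulting null sets.

Write $u=\sum_{a\in S}y_at_a$ with every $y_a\ne0$. Let $J$ be the set of $j\ge0$ for which $L^ju$ is a zero of some $h\in\mathcal G$. For $j\in J$, the corresponding $H_{h,L}$ vanishes at $\Lambda^jy$ but is not identically zero. So some derivative $\partial^\alpha H_{h,L}$ vanishes there and has a nonzero differential $\omega_j$. Put $\theta_j=\omega_j\circ\Lambda^j$, a nonzero complex linear form on $\C^S$.

For $0\le i<|S|$, move $L$ along the curve $s\mapsto L\exp(sL^i)$. The eigenvectors, and hence the functions $H_{h,L}$, stay fixed. The derivative of $\Lambda^j$ at $s=0$ is $j\Lambda^{j+i}$. Lemma \ref{lem:sard} gives $\dot y_i$ such that
\[
\theta_j(j\Lambda^iy+\dot y_i)=0\qquad\text{for all }j\in J.
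\]
The vectors $\Lambda^iy$ form a basis of $\C^S$, by the Vandermonde determinant. Define a linear map by $Y\Lambda^iy=-\dot y_i$. Then $\theta_j\circ Y=j\theta_j$, so every $j\in J$ is an eigenvalue of $Y$. Thus $|J|\le|S|\le d$.

\subsection{Proof of Lemma \ref{lem:gen}}\label{app:gen}
There are countably many polynomials over $\mathbb K$, so (G1) holds almost everywhere by $(*)$. Lemmas \ref{lem:orbit} and \ref{lem:sard} give (G2) and (G3).

Part (a) is immediate from (G1). For (b), suppose $L^{-j}V=W$ with $V,W\in\mathcal V$ and $j\ge1$. Then $p_W=p_V\circ L^j$, so $p_W(t_1)=\lambda_1^{j\deg p_V}p_V(t_1)$. This contradicts (G1).

For (c), let $e_{ab}$ send $t_b$ to $t_a$ and the other eigenvectors to $0$. Write $D=\sum D_{ab}e_{ab}$. Conjugation by $L^j$ multiplies $e_{ab}$ by $(\lambda_a/\lambda_b)^j$. The sequences $(\mu^j)_j$ and $(j\mu^j)_j$, for distinct nonzero $\mu$, are linearly independent. Passing to the quotient by $\mathfrak h_V$, we find that $\sum_bD_{bb}e_{bb}$ and each $D_{ab}e_{ab}$, $a\ne b$, lie in $\mathfrak h_V$. Evaluating the defining identity of $\mathfrak h_V$ at $\zeta=t_b$ gives $D_{ab}\,dp_V(t_b)t_a=0$ for all $a,b$. By (a), $D=0$. The same argument applies to $E$.

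\subsection{Proof of Lemma \ref{lem:mmd}}\label{app:mmd}
Since $\gamma_k^2$ is linear in $k$, it suffices to treat one Gaussian kernel. By rescaling, take $\sigma=1$. Put $\gamma=\gamma_k(\mu,\nu)$. If an entire function is bounded by $Me^{s|x|^2}$, Cauchy's estimate with radii $\sqrt{\alpha_i}$ bounds its Taylor coefficient of index $\alpha$ by
\begin{equation}\label{eq:cauchy}
Me^{s|\alpha|}/\sqrt{\alpha!}.
\end{equation}

(a) Let $m_\alpha=\int x^\alpha e^{-|x|^2/2}\,d(\mu-\nu)$. Expanding $e^{x\cdot y}$ gives $\gamma^2=\sum m_\alpha^2/\alpha!$. Thus
\[
|m_\alpha|\le(\gamma\sqrt{\alpha!})^{1-\epsilon}(2K^{|\alpha|})^\epsilon .
\]
We have $\hat\mu(\zeta)-\hat\nu(\zeta)=\sum c_\alpha m_\alpha$, where the $c_\alpha$ are the Taylor coefficients of $x\mapsto e^{\zeta\cdot x+x\cdot x/2}$. This function is bounded by $e^{|\zeta|^2/2+|x|^2}$. By \eqref{eq:cauchy},
\[
|\hat\mu(\zeta)-\hat\nu(\zeta)|\le2\gamma^{1-\epsilon}e^{|\zeta|^2/2}\sum_\alpha\frac{(eK^\epsilon)^{|\alpha|}}{(\alpha!)^{\epsilon/2}},
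\]
and the series converges.

(b) The Taylor coefficients $a_\alpha$ of $\hat\mu-\hat\nu$ are bounded both by $\eta e^{s|\alpha|}/\sqrt{\alpha!}$ and by $2K^{|\alpha|}/\alpha!$. Hence
\[
|a_\alpha|\le2\eta^{1-\epsilon}(e^sK^\epsilon)^{|\alpha|}(\alpha!)^{-(1+\epsilon)/2}.
\]
For a standard Gaussian vector $\xi$, we have $\gamma^2=\E|(\hat\mu-\hat\nu)(i\xi)|^2$ and $\E\xi^{2\alpha}\le2^{|\alpha|}\alpha!$. The triangle inequality in $L^2$ gives $\gamma\le\sum|a_\alpha|2^{|\alpha|/2}\sqrt{\alpha!}\le C\eta^{1-\epsilon}$.

\subsection{Proof of Theorem \ref{thm:class}}\label{app:class}
By \eqref{eq:prod}, the components of $Z(f)$ are the $L^{-i}W$ with $i\ge0$ and $W\in\mathcal V$. The case $N=0$ corresponds to $c=0$, so assume $N\ne0$.

\emph{Step 1: $N$ is invertible.} Suppose $Nu_0=0$ with $u_0\ne0$. Choose $u_1$ with $Nu_1\ne0$, and fix $V\in\mathcal V$. By (G2), $p_V(L^jNu_1)\ne0$ for all large $j$. For these $j$, Lemma \ref{lem:forms}(b) shows that $g\circ(L^jN)$ has a zero. Its zero set lies in $Z(f)$ by \eqref{eq:div}, and hence contains a component $L^{-i_j}W_j$ of $Z(f)$.

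The function $g\circ(L^jN)$ equals $1$ on $\C u_0$. So the line $\C L^{i_j}u_0$ misses $W_j$, and $p_{W_j}(L^{i_j}u_0)=0$. By (G2), the $i_j$ take at most $d$ values. Fix a value $i$ taken infinitely often, and put $u=NL^{-i}v$. Since $z_{W_j}v\in W_j$, we obtain
\[
g(z_{W_j}L^ju)=0\quad\text{for infinitely many }j.
\]
As $g(0)=1$, we have $u\ne0$. This contradicts (G2).

\emph{Step 2: differentiating the relations.} For $V\in\mathcal V$ and $j\ge0$, the irreducible hypersurface $N^{-1}L^{-j}V$ lies in $Z(f)$. It therefore equals $L^{-i}W$ for some $W\in\mathcal V$ and $i=i(V,j)\ge0$. With $G=L^jNL^{-i}$, Lemma \ref{lem:forms}(a) gives $p_V\circ G=p_W$.

Let $C$ be $I$ or $L$, and take $\dot L=CL$. By (G3), there is a direction $\dot N=Y_CN$ that preserves all these identities to first order. Then $dp_V(G\zeta)\dot G\zeta=0$ for all $\zeta$, that is, $\dot GG^{-1}\in\mathfrak h_V$. Computing $\dot G$, we find
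\begin{equation}\label{eq:lie}
L^j\big(jC+Y_C-i(V,j)\,NCN^{-1}\big)L^{-j}\in\mathfrak h_V
\end{equation}
for all $V$ and $j$. The matrix $Y_C$ depends on neither.

\emph{Step 3: $i(V,j)-j$ is constant.} The linear functional
\[
\phi_V(X)=\frac{dp_V(v)Xv}{p_V(v)\deg p_V}
\]
vanishes on $\mathfrak h_V$, and $\phi_V(I)=1$ by Euler's identity. Applying it to \eqref{eq:lie} with $C=I$ gives
\[
i(V,j)-j=\phi_V(L^jY_IL^{-j})=c_0+\sum_{a\ne b}c_{ab}(\lambda_a/\lambda_b)^j
\]
for some constants $c_0,c_{ab}$. The shifts of this integer sequence are linearly dependent over $\C$, and hence over $\mathbb Q$. So some nonzero $R\in\mathbb Q[z]$ satisfies
\[
c_0R(1)+\sum_{a\ne b}c_{ab}R(\lambda_a/\lambda_b)(\lambda_a/\lambda_b)^j=0\quad(j\ge0).
\]
The ratios are distinct and transcendental, so every $c_{ab}$ is zero. Thus $i(V,j)=j+n_V$, where $n_V=i(V,0)\ge0$. Now \eqref{eq:lie} with $C=I$ and Lemma \ref{lem:gen}(c) give $Y_I=n_VI$. Hence $n_V=n$ does not depend on $V$.

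\emph{Step 4: $U=NL^{-n}$ is scalar.} Take $C=L$ in \eqref{eq:lie}. The coefficient of $j$ is $L-NLN^{-1}$, which vanishes by Lemma \ref{lem:gen}(c). So $U$ commutes with $L$, and $Ut_a=\nu_at_a$ with $\nu_a\ne0$. By Step 2 with $j=0$, the map $V\mapsto U^{-1}V$ sends $\mathcal V$ into itself.

Fix $V\in\mathcal V$ and put $p=p_V$, $\ell=\deg p$ and $p_m=p\circ U^m$ for $m\ge1$. Each $p_m=p_{U^{-m}V}$ has coefficients in $\mathbb K$, and $p_m(t_1)=\nu_1^{\ell m}p(t_1)$. So the homogeneous polynomial $p_1^m-p_mp^{m-1}$ vanishes at $t_1$, and by (G1) it is zero. Hence $p^{m-1}$ divides $p_1^m$ for every $m$. Unique factorization shows that $p$ divides $p_1$, so $p\circ U=\kappa p$ for a constant $\kappa$. Differentiating at $t_1$ in the direction $t_b$ gives
\[
\nu_1^{\ell-1}\nu_b\,dp(t_1)t_b=\kappa\,dp(t_1)t_b .
\]
By Lemma \ref{lem:gen}(a), all $\nu_b$ are equal. Thus $U=cI$ with $c$ real, and $A'=cA^n$.

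\emph{Step 5: the scalar.} Let $m(V)$ be the multiplicity of $g$ along $V$. By Lemma \ref{lem:gen}(b), $f$ has multiplicity $m(V)$ along $L^{-j}V$ for each $j\ge0$. Compare the multiplicities of $f\circ N$ and $f$ along $N^{-1}V=L^{-n}(c^{-1}V)$. By \eqref{eq:div}, $m(V)\le m(c^{-1}V)$ for all $V\in\mathcal V$. This says that $g(\zeta)/g(c\zeta)$ is entire.

For the last assertion, recall that $A'$ determines $\Gamma'$. So $c=0$ gives $P^\infty$, and $c=1$ gives $P^n$. If $c=-1$, then $g(\zeta)/g(-\zeta)$ is entire. Replacing $\zeta$ by $-\zeta$ shows that its reciprocal is entire too. After centering $\Gamma$, (F2) with $q=1$ gives $g(\zeta)=g(-\zeta)$, so $\Gamma$ is symmetric about its mean. Conversely, for such $\Gamma$ the reflection through the mean of $\pi_P$ preserves $\pi_P$. Following it by $P^n$ gives the invisible kernel with state matrix $-A^n$.

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}
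Let $f_0$ be the transform of the centered version of $\pi_P$. It has order at most one, has the same divisor as $f$, and is $1+O(|\zeta|^2)$. Apply Lemma \ref{lem:forms} to $f_0$ with $q=1$.

Comparing Taylor coefficients turns the identities $h_V\circ U=h_V$, for all components $V$ of $Z(f)$, into polynomial equations in the entries of $U$. By Hilbert's basis theorem, the equations for finitely many components $V_1,\dots,V_s$ imply the rest. Hence an invertible real $U$ that fixes $V_1,\dots,V_s$ fixes every component. Then $f_0\circ U=f_0$ by (F2), that is, $U^\top\in\mathcal S$.

Let $(A',\Gamma')$ be invisible with $\|N^{-1}\|\le R$. By \eqref{eq:div}, each $N^{-1}V_i$ is a component of $Z(f)$. It meets the closed ball of radius $R\,\mathrm{dist}(0,V_i)$. By local finiteness, the tuple $(N^{-1}V_i)_{i\le s}$ has finitely many possible values. If $N_1=A_1^\top$ and $N_2=A_2^\top$ give the same tuple, then $U=N_1N_2^{-1}$ fixes each $V_i$. Hence $A_1=A_2U^\top\in A_2\mathcal S$.

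\subsection{Proof of Theorem \ref{thm:mmd}}\label{app:compare}
Choose $\delta$ so small that $\sum_j\|A'^j\|$ is uniformly bounded. All the laws involved are then supported in fixed balls. Write $f_Q=\hat\pi_Q$ and $g_Q=\hat\Gamma'$, and put
\[
\eta=\gamma_k(\pi_P,\pi_Q)^{1-\epsilon},\qquad r=\|N-L\|.
\]
For an entire function $u$ and $t\ge0$, write $u\lesssim t$ if $|u(\zeta)|\le Cte^{C|\zeta|^2}$ for all $\zeta$, with $C$ independent of $Q$. Lemma \ref{lem:mmd}(a) gives $f_Q-f\lesssim\eta$. The mean value theorem gives $f\circ N-f\circ L\lesssim r$.

\emph{Step 1: division.} We claim that $u\cdot(f\circ L)\lesssim t$ implies $u\lesssim t$. We may assume $t>0$. Fix $\zeta$, and let $\langle\cdot\rangle$ denote the average over the points $z\zeta$ with $|z|=2$. Since $f(0)=1$, Jensen's formula gives
\[
\langle\log^-|f\circ L|\rangle\le\langle\log^+|f\circ L|\rangle\le C|\zeta|.
\]
The Poisson kernel of this circle at $z=1$ is at most $3$. By subharmonicity,
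\begin{align*}
\log^+|u(\zeta)/t|&\le3\langle\log^+|u\cdot(f\circ L)/t|\rangle\\
&\quad+3\langle\log^-|f\circ L|\rangle\le C(1+|\zeta|^2).
\end{align*}
This proves the claim.

From $f=g\cdot(f\circ L)$ and $f_Q=g_Q\cdot(f_Q\circ N)$ we obtain
\begin{align}\label{eq:id}
(g_Q-g)(f\circ L)={}&(f_Q-f)-g_Q\cdot\big((f_Q-f)\circ N\big)\nonumber\\
&-g_Q\cdot(f\circ N-f\circ L).
\end{align}
The claim therefore yields
\begin{equation}\label{eq:g}
g_Q-g\lesssim\eta+r.
\end{equation}

\emph{Step 2: $r\le C\eta$ when $\delta$ is small.} Otherwise there is a sequence of kernels with $0<r\to0$ and $\eta/r\to0$. Pass to a subsequence along which $(N-L)/r\to XL$ for some $X\ne0$. By \eqref{eq:g} and Montel's theorem, we may also assume that $(g_Q-g)/r$ converges locally uniformly to an entire function $u$. In particular, $g_Q\to g$. Dividing \eqref{eq:id} by $r$ and passing to the limit gives
\[
u(\zeta)f(L\zeta)=-g(\zeta)\,df(L\zeta)XL\zeta .
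\]
Hence $g(L^{-1}\zeta)\,df(\zeta)X\zeta/f(\zeta)$ is entire.

Fix $V\in\mathcal V$ and $j\ge0$, and let $T=L^{-j}V$. Write $f=h_T^mf_1$, where $m\ge1$ and $f_1$ is entire and not identically zero on $T$. Then
\[
\frac{df(\zeta)X\zeta}{f(\zeta)}=m\frac{dh_T(\zeta)X\zeta}{h_T(\zeta)}+\frac{df_1(\zeta)X\zeta}{f_1(\zeta)}.
\]
By Lemma \ref{lem:gen}(b), $g\circ L^{-1}$ is not identically zero on $T$ either. It follows that $dh_T(\zeta)X\zeta$ vanishes on a dense subset of $T$, and so it is an entire multiple of $h_T$.

Consequently, $s\mapsto h_T(e^{sX}\zeta)$ solves a homogeneous linear differential equation, and $e^{sX}T=T$ for all real $s$. By Lemma \ref{lem:forms}(a), $p_T\circ e^{sX}=p_T$, where $p_T=p_V\circ L^j$. Differentiating at $s=0$ gives $L^jXL^{-j}\in\mathfrak h_V$. This holds for every $j\ge0$, so $X=0$ by Lemma \ref{lem:gen}(c), a contradiction.

\emph{Step 3: the pair laws.} We have
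\[
\hat F_Q(\zeta_1,\zeta_2)=f_Q(\zeta_1+N\zeta_2)\,g_Q(\zeta_2),
\]
and likewise for $P$. Step 2 and \eqref{eq:g} give $\hat F_Q-\hat F_P\lesssim\eta$. By Lemma \ref{lem:mmd}(b), $\gamma_k(F_P,F_Q)\le C\eta^{1-\epsilon}$. Since the MMD is bounded, running the argument with $\epsilon/2$ in place of $\epsilon$ proves the theorem.

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}
The feature map $x\mapsto k(x,\cdot)$ is bounded and Lipschitz. Its stationary autocovariance at lag $t$ is therefore $O(\|A^t\|)$, as in \cite{ca}. In both sampling schemes, $\E\gamma_k^2(\pi_n,\pi_P)=O(1/n)$. So $P$ is feasible with probability tending to one.

With weak convergence of noise laws, $\mathcal K$ is compact and $Q\mapsto\pi_Q$ is continuous. When $P$ is feasible, a maximizer $Q$ therefore exists, and it satisfies
\begin{gather*}
\gamma_k(\pi_P,\pi_Q)\le2n^{-1/2}\log n,\\
0<|\det A|\le|\det A'|\le\rho^d<1.
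\end{gather*}
As $n\to\infty$, every limit point of kernels in $\mathcal K$ satisfying these bounds is invisible and obeys the determinant bounds. By Theorem \ref{thm:class}, it is either $P$ or the reflected kernel. The latter has state matrix $-A$, invariant law $\pi_P$, and a translate of $\Gamma$ as its noise law. Theorem \ref{thm:mmd} applies at each of these kernels. For large $n$, it gives
\[
\min_\pm\|A_n\pm A\|\le C(n^{-1/2}\log n)^{1-\epsilon}\le n^{-1/2+\epsilon},
\]
where we have assumed $\epsilon<1$ without loss of generality.

\end{document}
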